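\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IIC}{\mathrm{IIC}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Running Example}

\title{Sharp Limits on the Interpolating Information Criterion\\
for Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

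\begin{abstract}
The interpolating information criterion (IIC) expands the Bayes free energy of an overparameterized model at zero prior temperature, and then evaluates the expansion at a positive temperature $\tau^\star$ chosen by the data. We determine the cost of this step for two-layer networks in the limit of infinite width. For tanh networks on $N$ well-separated points of the $p$-dimensional sphere, the worst-case error of the IIC has order exactly $\tau^\star N^{2/(3p)}$. Substituting $\tau^\star$ into an expansion of any higher order does not enlarge the range in which the error vanishes. Over a class of networks with trainable gains, and for $\tau^\star\le1$, no criterion computed from the model near the initial and trained parameters has a better rate, so the IIC is minimax optimal among such criteria. Far outside its range, the curvature term reverses the criterion: the IIC prefers randomly shuffled labels to the true ones by a superpolynomial margin, while the marginal likelihood prefers the true labels.
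\end{abstract}

\section{Introduction}

An information criterion stands in for a quantity that is hard to compute, so one needs to know over what range of problems the two stay close. For models that fit their training data exactly, Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} proposed the \emph{interpolating information criterion} as a substitute for the Bayes free energy. With $N$ scalar observations and the regularizer $R(\theta)=\frac12\|\theta-\theta_0\|^2$, it reads
\begin{equation}\label{eq:iic}
\IIC=\underbrace{\vphantom{\frac1N}\log R(\theta^\star)}_{\text{regularization}}
+\underbrace{\frac1N\log\det J(\theta^\star)}_{\text{sharpness}}
+\underbrace{\frac1N\log\det\nabla^2_{\cM}R(\theta^\star)}_{\text{curvature}}-\log N .
\end{equation}
Here $\cM$ is the set of interpolating parameters, $\theta^\star$ minimizes $R$ on $\cM$, and $J$ is the Gram matrix of the tangent kernel. The derivation has two steps. First, the free energy is expanded as the noise level, and then the prior variance $\tau$, tend to zero. Second, a remainder $\mathcal O(\tau)$ is dropped and what is left is minimized over $\tau$, which selects
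\[
\tau^\star=\|\theta^\star-\theta_0\|^2/N .
\]
In linear regression there is no remainder. For nonlinear models, its implied constant depends on $N$ and on the number of parameters $d$, and $\tau^\star$ is not ours to make small.

Later work leaves the size of this error open. The PAC-Bayes bound of \cite{pac} treats the implied constant as independent of $N$. Hu and Hodgkinson \cite{hu} extend the IIC to $\ell^p$ regularizers, for linear models. Lower bounds for Laplace's method are known in fixed dimension \cite{bilodeau} and in growing dimension \cite{kats}, and expansions are now available up to the concentration threshold \cite{kats2}. These results require $d\tau\to0$, whereas a wide network has $d\tau^\star\to\infty$.

We settle the question for two-layer networks whose width tends to infinity, with the prior centered at a random initialization. Our main result concerns tanh networks on $N$ well-separated points of the sphere $\mathbb S^p$. For each $t\in(0,1]$, taking the worst case over labels with $\tau^\star\le t$ and over a class of networks with trainable gains,
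\begin{equation}\label{eq:main}
\text{error of any local criterion}\ \ge\ c\,tN^{2/(3p)},
\qquad
\text{error of the IIC}\ \le\ C\,tN^{2/(3p)} .
\end{equation}
A \emph{local} criterion may use the model in a whole neighborhood of the segment from $\theta_0$ to $\theta^\star$, so Laplace expansions of every order are included. For the IIC itself, the lower bound already holds in the ordinary network without gains. Thus the IIC is uniformly accurate precisely in the range
\begin{equation}\label{eq:range}
\|\theta^\star-\theta_0\|^2=o\big(N^{1-2/(3p)}\big).
\end{equation}

Our second result shows what can happen far outside this range. The curvature term survives at infinite width, although training is asymptotically linear there. On labels that are hard to fit, it is negative and exponentially larger than the regularization term. As a result, the IIC fails the randomization test of Zhang et al.\ \cite{zhang}: it scores shuffled labels far better than the true ones. The marginal likelihood passes the same test.

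Section~\ref{sec:prelim} fixes the criteria and the networks. Section~\ref{sec:wide} computes the infinite-width limits of the IIC and of the free energy. Section~\ref{sec:error} proves the upper bound (Theorem~\ref{thm:upper}), the lower bounds (Theorems~\ref{thm:plain} and \ref{thm:local}), and the reversal (Theorem~\ref{thm:shuffle}). Section~\ref{sec:disc} discusses related work and the scope of the results. The estimates specific to tanh are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

The inputs $x_1,\dots,x_N$ lie on the unit sphere $\mathbb S^p\subset\R^q$, where $q=p+1\ge2$, and the label vector $y\in\R^N$ is nonzero. We write $U\sim\mathcal N(0,I_q)$ and $Z\sim\mathcal N(0,1)$ for independent Gaussians. Positive constants $c,C$ may change from line to line, and depend only on $p$ unless stated otherwise.

\subsection{The Exact Criterion}

For a model $f$, let $F(\theta)=(f(x_i,\theta))_{i\le N}$, $\cM=F^{-1}(y)$ and $J=DF\,DF^\top$. If $J(\theta^\star)$ is nonsingular, there is a multiplier $\lambda\in\R^N$ with $\theta^\star-\theta_0=DF(\theta^\star)^\top\lambda$. The Riemannian Hessian $\nabla^2_{\cM}R(\theta^\star)$ is then the restriction to $\ker DF(\theta^\star)$ of the quadratic form\footnote{This is the Hessian defined in \cite[Appendix B]{iic} and used in the Laplace approximation there. The formula displayed in \cite[Section 4]{iic} has the opposite sign on its second term. Theorem~\ref{thm:upper}(b) confirms the sign used here.}
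\begin{equation}\label{eq:H}
H=I-\sum_{i=1}^N\lambda_i\nabla^2F_i(\theta^\star).
\end{equation}

As in \cite{iic}, the priors are $\pi_\tau\propto e^{-R/\tau}$ for $0<\tau\le1$, so $\pi_\tau=\mathcal N(\theta_0,\tau I)$. The \emph{dual prior} $\pi^\star_\tau$ is the density of $F(\theta)$ under $\pi_\tau$. For the squared loss, the marginal likelihood is a Gaussian smoothing of $\pi_\tau^\star$ evaluated at $y$. It tends to $\pi^\star_\tau(y)$ as the noise vanishes, provided that $\pi_\tau^\star$ is continuous. The quantity that the IIC approximates is therefore
\begin{equation}\label{eq:exact}
\cE=-\frac2N\sup_{0<\tau\le1}\log\pi^\star_\tau(y)-\log(4\pi e),
\end{equation}
which we call the \emph{exact criterion}. The constant is chosen so that $\cE=\IIC$ when $F$ is affine of full rank and $\tau^\star\le1$. Lower values are preferred for both criteria.

\begin{definition}[\textsc{Local Criterion}]
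A rule assigning a real number to a model, a prior and a dataset is \emph{local} if it gives two models the same value whenever they have the same prior, data and interpolator $\theta^\star$, and agree on an open set of parameters containing the segment from $\theta_0$ to $\theta^\star$.
\end{definition}

\subsection{Networks}

Let $\cG$ be the set of smooth functions $\chi:\R\to[0,1]$ that vanish near zero and satisfy $|\chi''|\le2$. In particular, $\chi(z)\le z^2$ and $\chi'$ is bounded. For $\chi\in\cG$ and an activation $\sigma$, the network of width $w$ is
\begin{equation}\label{eq:net}
f(x,\theta)=\frac1{\sqrt w}\sum_{j=1}^w a_j\,\sigma\Big(\sqrt{1+\chi(z_j)}\;u_j\cdot x\Big),
\qquad \theta=(a_j,u_j,z_j)_{j\le w}\in\R^{w(q+2)} .
\end{equation}
The parameter $z_j$ controls the gain of neuron $j$. The choice $\chi=0$ gives the \emph{ordinary network}, in which the $z_j$ can be deleted without changing either criterion. Nonzero gains are needed only for Theorem~\ref{thm:local}. The prior is centered at the initialization $\theta_0=(0,u_j^0,0)_{j\le w}$, where $u^0_1,u^0_2,\dots$ are independent copies of $U$, drawn once and held fixed.

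Put $\phi(u)=(\sigma(u\cdot x_i))_{i\le N}$. The kernel matrix for hidden weights of variance $v$, and its derivative at $v=1$, are
\begin{gather*}
\Sigma_v=\E\,\phi(\sqrt vU)\phi(\sqrt vU)^\top,\qquad \Sigma=\Sigma_1,\\
\dot\Sigma=\partial_v\Sigma_v\big|_{v=1}=\tfrac12\E\big[(\|U\|^2-q)\,\phi(U)\phi(U)^\top\big].
\end{gather*}
Our results are expressed through four numbers:
\begin{equation}\label{eq:four}
s=\frac{y^\top\Sigma^{-1}y}N,\qquad
b=\frac{y^\top\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}y}N,\qquad
\rho=\frac{\tr(\Sigma^{-1}\dot\Sigma)}N,\qquad
\Lambda=q+\log\big(N\|\Sigma^{-1}\|\big).
\end{equation}
We will see that $s$ is the limit of $\tau^\star$, that $-b$ is the limit of the curvature term, and that $\rho s$ is the leading error of the IIC.

\section{The Infinite-Width Limit}\label{sec:wide}

Two assumptions are in force from here on. Both hold for tanh whenever $\Sigma$ is nonsingular (Appendix~\ref{app:neg}).

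\begin{assumption}[\textsc{Regularity}]\label{ass:reg}
The activation is smooth, $|\sigma|\le1$, and $\sigma',\sigma'',\sigma'''$ are bounded.
\end{assumption}

\begin{assumption}[\textsc{Nondegeneracy}]\label{ass:neg}
For some $\alpha>0$ and independent copies $U_j$ of $U$,
\[
\E\,\big|\det[\phi(2U_1),\dots,\phi(2U_N)]\big|^{-\alpha}<\infty .
\]
\end{assumption}

They imply that $0\prec\Sigma_v\preceq NI$ and $\Lambda\ge q+\log N$. Our first lemma shows that $\Lambda$ limits how fast the kernel can change with $v$. Write $\|A\|_\Sigma=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|$.

\begin{lemma}[\textsc{Change of Variance}]\label{lem:var}
For all $t\ge0$ and all nonzero $\xi\in\R^N$,
\begin{gather}
e^{-qt/2}\Sigma\preceq\Sigma_{1+t}\preceq e^{2\Lambda t}\Sigma,
\qquad -\tfrac q2\Sigma\preceq\dot\Sigma\preceq2\Lambda\Sigma,\label{eq:var1}\\
\|\Sigma_{1+t}-\Sigma-t\dot\Sigma\|_\Sigma\le C\Lambda^2t^2e^{2\Lambda t},\label{eq:var2}\\
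\log\frac{\xi^\top\Sigma_{1+t}\xi}{\xi^\top\Sigma\xi}\ge\frac t{1+t}\cdot\frac{\xi^\top\dot\Sigma\xi}{\xi^\top\Sigma\xi}-\frac{qt}2 .\label{eq:var3}
\end{gather}
In particular, $|b|\le2\Lambda s$ and $|\rho|\le2\Lambda$.
\end{lemma}

\begin{proof}
Let $\mu$ be the probability measure with density $(\xi\cdot\phi)^2/\xi^\top\Sigma\xi$ relative to the law of $U$. Then
\[
\frac{\xi^\top\Sigma_{1+t}\xi}{\xi^\top\Sigma\xi}=\int m_t\,\dd\mu,
\qquad m_t(u)=(1+t)^{-q/2}\exp\Big(\frac{t\|u\|^2}{2(1+t)}\Big).
\]
The density of $\mu$ is at most $N\|\Sigma^{-1}\|$, so $\int e^{\|u\|^2/4}\dd\mu\le2^{q/2}N\|\Sigma^{-1}\|\le e^\Lambda$. By Jensen's inequality,
\begin{equation}\label{eq:mgf}
\int e^{\beta\|u\|^2}\dd\mu\le e^{4\beta\Lambda}\qquad(0\le\beta\le\tfrac14).
\end{equation}
Since $e^{-qt/2}\le m_t\le e^{t\|u\|^2/2}$, we obtain the lower bound on $\Sigma_{1+t}$ for all $t$, and the upper bound for $t\le\frac12$. For larger $t$, use $\Sigma_{1+t}\preceq NI\preceq e^\Lambda\Sigma$. Letting $t\to0$ gives the bounds on $\dot\Sigma$.

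For $t\ge1/(4\Lambda)$, \eqref{eq:var2} follows from \eqref{eq:var1}. For smaller $t$, differentiation gives
\[
|\partial_t^2m_t(u)|\le(\|u\|^2+q)^2e^{\|u\|^2/(8\Lambda)}\le C\Lambda^2e^{\|u\|^2/(4\Lambda)},
\]
and we apply Taylor's theorem and \eqref{eq:mgf}. Finally, \eqref{eq:var3} follows from $\log\int m_t\,\dd\mu\ge\int\log m_t\,\dd\mu$ and $\int\|u\|^2\dd\mu=q+2\,\xi^\top\dot\Sigma\xi/\xi^\top\Sigma\xi$.
\end{proof}

Let $\IIC^w$ and $\cE^w_\chi$ denote \eqref{eq:iic} and \eqref{eq:exact} for the network \eqref{eq:net}. In the next two propositions, $\sigma$, $\chi$ and the data are fixed. Constants in their proofs may depend on these and on the initialization, but not on $w$ or $\tau$.

\begin{proposition}[\textsc{Limit of the IIC}]\label{prop:iic}
For almost every initialization and all large $w$, the interpolator $\theta^\star$ is unique, its gain parameters are zero, and $J(\theta^\star)$ and $\nabla_{\cM}^2R(\theta^\star)$ are positive definite. Moreover, $\tau^\star\to s$ and
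\begin{equation}\label{eq:iiclim}
\IIC^w\longrightarrow\IIC(y):=\log\frac s2+\frac1N\log\det\Sigma-b .
\end{equation}
\end{proposition}

\begin{proof}
Let $B$ be the closed ball about $\theta_0$ of squared radius $Ns+1$. Almost surely, $\max_{j\le w}\|u_j^0\|=\mathcal O(\sqrt{\log w})$ and $J(\theta_0)=\frac1w\sum_j\phi(u^0_j)\phi(u^0_j)^\top\to\Sigma$. Each $\nabla^2F_i$ is block diagonal with one block per neuron, so its operator norm on $B$ is $\mathcal O(w^{-1/2}\log w)$. Hence $DF=DF(\theta_0)+o(1)$ and $J=\Sigma+o(1)$, uniformly on $B$.

Fitting only the $a_j$ gives a point of $\cM$ at squared distance $y^\top J(\theta_0)^{-1}y\to Ns$ from $\theta_0$. So any nearest point $\theta^\star$ lies inside $B$ and satisfies
\begin{equation}\label{eq:kkt}
\theta^\star-\theta_0=DF(\theta^\star)^\top\lambda_w
\end{equation}
with $\lambda_w$ bounded. Since $F(\theta_0)=0$, Taylor's theorem gives $y=\Sigma\lambda_w+o(1)$. Thus $\lambda_w\to\lambda:=\Sigma^{-1}y$ and $\|\theta^\star-\theta_0\|^2\to Ns$. The function $R-\lambda_w\cdot F$ has Hessian $I+o(1)$ on $B$, is stationary at $\theta^\star$, and differs from $R$ by a constant on $\cM$. This proves uniqueness and positive definiteness.

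It remains to compute the curvature term. By \eqref{eq:kkt}, each neuron moves by $o(1)$, uniformly in $j$. Every $z_j^\star$ therefore lies in an open interval on which $\chi=0$, and \eqref{eq:kkt} then gives $z_j^\star=0$. Put $h_w=\lambda_w\cdot\phi$, so that $a_j^\star=w^{-1/2}h_w(u_j^\star)$. The matrix \eqref{eq:H} is the identity in the gain coordinates, and its block for $(a_j,u_j)$ is
\[
H_j=\begin{pmatrix}1&-w^{-1/2}\nabla h_w^\top\\ -w^{-1/2}\nabla h_w& I-w^{-1}h_w\nabla^2h_w\end{pmatrix},
\]
evaluated at $u_j^\star$. Taking a Schur complement,
\[
\log\det H_j=\log\det\Big(I-\frac1{2w}\nabla^2(h_w^2)(u_j^\star)\Big)
=-\frac1{2w}\tr\nabla^2(h_w^2)(u_j^\star)+\mathcal O(w^{-2}).
\]
Sum over $j$. By Assumption~\ref{ass:reg}, replacing $u_j^\star$ by $u_j^0$ and $h_w$ by $h=\lambda\cdot\phi$ changes the sum by $o(1)$. The law of large numbers and Gaussian integration by parts give
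\[
\log\det H\to-\tfrac12\E\tr\nabla^2(h^2)(U)=-\tfrac12\E\big[(\|U\|^2-q)h(U)^2\big]=-Nb .
\]
Finally, $\|H-I\|\to0$ and $\ker DF(\theta^\star)$ has the fixed codimension $N$. By Cauchy interlacing, restricting $H$ to this subspace changes its log-determinant by $o(1)$.
\end{proof}

Training barely moves each hidden weight, but the prior moves it by an amount of order $\sqrt\tau$. The free energy therefore involves a different kernel,
\[
S_\tau=\E\,\Sigma_{1+T_\tau},\qquad 1+T_\tau=(1+\tau)\big(1+\chi(\sqrt\tau Z)\big).
\]
For the ordinary network, $S_\tau=\Sigma_{1+\tau}$. In general, $\tau\le T_\tau\le\tau(1+2Z^2)$ for $\tau\le1$. Averaging \eqref{eq:var1} and \eqref{eq:var2} over $Z$ gives, uniformly in $\chi\in\cG$,
\begin{align}
S_\tau&\succeq e^{-3q\tau/2}\,\Sigma &&(\tau\le1),\label{eq:S1}\\
\|S_\tau-\Sigma-(\E T_\tau)\dot\Sigma\|_\Sigma&\le C\Lambda^2\tau^2 &&(\tau\le1/(16\Lambda)).\label{eq:S2}
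\end{align}
The first uses Jensen's inequality, and the second uses $\E[(1+2Z^2)^2e^{Z^2/4}]<\infty$.

\begin{proposition}[\textsc{Limit of the Exact Criterion}]\label{prop:exact}
For almost every initialization and all large $w$, each dual prior $\pi_\tau^\star$ with $0<\tau\le1$ is bounded and continuous. Moreover,
\begin{equation}\label{eq:exactlim}
\cE^w_\chi\longrightarrow\cE_\chi(y):=\inf_{0<\tau\le1}\Big\{\frac{y^\top S_\tau^{-1}y}{N\tau}+\log\frac\tau2+\frac1N\log\det S_\tau-1\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\E_\tau$ for expectation under $\pi_\tau$, and $\varphi_A$ for the density of $\mathcal N(0,A)$. Let $\tilde u_j=\sqrt{1+\chi(z_j)}\,u_j$ and $\hat\Sigma=\frac1w\sum_j\phi(\tilde u_j)\phi(\tilde u_j)^\top$. Given the $\tilde u_j$, the vector $F(\theta)$ has law $\mathcal N(0,\tau\hat\Sigma)$.

We first bound a negative moment of $\det\hat\Sigma$. Form $m=\lfloor w/N\rfloor$ consecutive groups of $N$ neurons, and let $\Delta_l$ be the determinant of the vectors $\phi(\tilde u_j)$ in group $l$. Concavity of $\log\det$ gives $\det\hat\Sigma\ge(m/w)^N\prod_l|\Delta_l|^{2/m}$. For $m\ge2/\alpha$, independence, Jensen's inequality and the AM--GM inequality yield
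\[
\E_\tau\det\hat\Sigma^{-1}\le(2N)^N\Big(\frac1m\sum_{l=1}^m\E_\tau|\Delta_l|^{-\alpha}\Big)^{2/\alpha}.
\]
Comparing Gaussian densities, $\E_\tau|\Delta_l|^{-\alpha}\le\tau^{-N(q+1)/2}\E_1|\Delta_l|^{-\alpha}$. The variables $\E_1|\Delta_l|^{-\alpha}$ are i.i.d.\ functions of the initialization. After averaging over the initialization, each $\tilde u_j$ under $\pi_1$ is a mixture of the laws $\mathcal N(0,vI)$ with $2\le v\le4$, so its density is at most $2^{q/2}$ times that of $2U$. These variables therefore have finite mean by Assumption~\ref{ass:neg}. By the strong law,
\begin{equation}\label{eq:negmom}
\E_\tau\det\hat\Sigma^{-1}\le C\tau^{-C}\qquad\text{for all large $w$ and all $\tau\le1$.}
\end{equation}
It follows that $\pi_\tau^\star=\E_\tau\varphi_{\tau\hat\Sigma}$ is bounded and continuous. Since $\hat\Sigma\preceq NI$, we also have $\pi^\star_\tau(y)\le C\tau^{-C}e^{-\|y\|^2/(2N\tau)}$, which tends to zero as $\tau\to0$, uniformly in large $w$. By \eqref{eq:S1}, $\varphi_{\tau S_\tau}(y)$ obeys the same bound.

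Now fix $\tau_0>0$. The matrix $\E_\tau\hat\Sigma$ is the average, over the points $u_j^0$, of a function that is bounded and Lipschitz uniformly in $\tau$. Empirical measures converge almost surely in the bounded Lipschitz metric \cite[Chapter 11]{dudley}, so $\E_\tau\hat\Sigma\to S_\tau$ uniformly in $\tau$. Each entry of $\hat\Sigma$ has variance at most $1/w$. Thus $\varphi_{\tau\hat\Sigma}(y)-\varphi_{\tau S_\tau}(y)\to0$ in probability, uniformly on $[\tau_0,1]$. By \eqref{eq:negmom}, these differences are bounded in $L^2$, so their means tend to zero uniformly as well. Altogether, $\sup_{\tau\le1}\pi^\star_\tau(y)\to\sup_{\tau\le1}\varphi_{\tau S_\tau}(y)$, which is \eqref{eq:exactlim}.
\end{proof}

\begin{remark}
These networks fall under the hypotheses of \cite[Theorem 1]{iic}. Since $J\succeq\hat\Sigma$, the bound \eqref{eq:negmom} gives the required integrability and the boundedness of the marginal likelihood. Proposition~\ref{prop:iic} gives uniqueness and nondegeneracy of the interpolator. The remaining requirement, that $DF$ have full rank on all of $\cM$, holds for almost every $y$ by Sard's theorem.
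\end{remark}

\begin{example*}[\textsc{One Observation}]
Let $N=1$, $\sigma=\tanh$ and $\chi=0$. Then $\Sigma_v=\E\tanh^2(\sqrt vZ)$ has positive derivative, so $\rho>0$ and $b=\rho s$. Up to a constant, the IIC is $\log s-\rho s$. Once $s>1/\rho$, the score improves as the interpolator moves farther from the center of the prior.
\end{example*}

\section{The Error of the IIC}\label{sec:error}

From now on, $\IIC$ and $\cE_\chi$ denote the limits \eqref{eq:iiclim} and \eqref{eq:exactlim}. Subtracting them gives
\begin{equation}\label{eq:gap}
\cE_\chi-\IIC=b+\inf_{0<\tau\le1}G_\chi(\tau),
\end{equation}
where
\[
G_\chi(\tau)=\frac{y^\top S_\tau^{-1}y}{N\tau}+\log\frac\tau s-1+D_\chi(\tau),
\qquad D_\chi(\tau)=\frac1N\log\det(\Sigma^{-1}S_\tau).
\]
By \eqref{eq:S1}, $D_\chi(\tau)\ge-3q\tau/2$.

\subsection{An Upper Bound}

The following bound holds for every activation and every set of inputs satisfying our two assumptions.

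\begin{theorem}[\textsc{Accuracy of the IIC}]\label{thm:upper}
For all $y\ne0$ and $\chi\in\cG$,
\[
\textup{(a)}\quad|\cE_\chi-\IIC|\le C\Lambda s,
\qquad\qquad
\textup{(b)}\quad|\cE_0-\IIC-\rho s|\le C\Lambda^2s^2 .
\]
\end{theorem}

\begin{proof}
Let $g(\zeta)=\zeta^{-1}+\log\zeta-1\ge0$. For $\tau\le1/(16\Lambda)$, \eqref{eq:var1} and \eqref{eq:S2} give $S_\tau\preceq(1+C\Lambda\tau)\Sigma$. Hence $S_\tau^{-1}\succeq(1-C\Lambda\tau)\Sigma^{-1}$, and this holds trivially for larger $\tau$ if $C\ge16$. Therefore
\[
G_\chi(\tau)\ge g(\tau/s)-C\Lambda s-3q\tau/2 .
\]
Choose $\zeta_0$ such that $g\ge3q$ on $[\zeta_0,\infty)$. Either $\tau\le\zeta_0s$, or $3q\tau/2\le\frac12g(\tau/s)$. In both cases,
\begin{equation}\label{eq:Glow}
G_\chi(\tau)\ge\tfrac12g(\tau/s)-C\Lambda s .
\end{equation}
For the reverse inequality, take $\tau=\min\{s,1/(16\Lambda)\}$. Then
\[
G_\chi(\tau)\le e^{3q\tau/2}s/\tau-1+C\Lambda\tau\le C\Lambda s .
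\]
So $|\inf G_\chi|\le C\Lambda s$, and (a) follows from \eqref{eq:gap} and $|b|\le2\Lambda s$.

By (a), it suffices to prove (b) when $\Lambda s$ is below a small constant. Since $g>\frac16$ outside $[\frac12,2]$, \eqref{eq:Glow} then allows us to restrict the infimum of $G_\chi$ to $[s/2,2s]$. On this interval, expanding the inverse and the log-determinant with \eqref{eq:S2} gives
\begin{equation}\label{eq:Gexp}
G_\chi(\tau)=g(\tau/s)+\frac{\E T_\tau}\tau\,(\rho\tau-b)+\mathcal O(\Lambda^2s^2),
\end{equation}
uniformly in $\chi\in\cG$. For $\chi=0$ we have $T_\tau=\tau$. Since $g(1)=0$ and $g(\zeta)\ge(\zeta-1)^2/8$ on $[\frac12,2]$, the minimum there of $g(\zeta)+\rho s\zeta$ is $\rho s+\mathcal O(\rho^2s^2)$. Substituting into \eqref{eq:gap} proves (b).
\end{proof}

\subsection{Lower Bounds}

For the rest of this section, $\sigma=\tanh$. Let $\eta$ be the smallest geodesic distance between two of the $2N$ points $\pm x_i$; antipodes are included because tanh is odd. Put
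\[
L_N=N^{2/(3p)} .
\]
Let $W_m$ be the space of $\xi\in\R^N$ such that $\sum_i\xi_iP(x_i)=0$ for every polynomial $P$ of degree less than $m$. Its codimension is at most $Cm^p$. The next proposition is proved in Appendix~\ref{app:tanh}.

\begin{proposition}[\textsc{Spectrum of the Tanh Kernel}]\label{prop:spec}
Suppose that $\eta>0$ and $N\ge N_0(p)$, and let $V\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $v\ge V$, $\log\|\Sigma_v^{-1}\|\le CV^{-1/3}\eta^{-2/3}+C\log(V/\eta)$. In particular, $\Lambda\le C\eta^{-2/3}$.
\item For $m\ge m_0(p)$, $\xi\in W_m$ and $v\le V$,
\[
\xi^\top\dot\Sigma\xi\ge c\,m^{2/3}\,\xi^\top\Sigma\xi,
\qquad
\xi^\top\Sigma_v\xi\le CNe^{-m^{2/3}/(4V)}\|\xi\|^2 .
\]
\item $\rho\ge cL_N$, $\ \frac1N\log\det\Sigma\le-cL_N$, and $D_0(\tau)\ge c\tau L_N$ for $0<\tau\le1$.
\end{enumerate}
\end{proposition}

We call the inputs \emph{well separated} if $\eta\ge\delta N^{-1/p}$ for a fixed $\delta>0$. For small $\delta$, greedy packing gives such inputs for every $N$. In this subsection the inputs are well separated, $N\ge N_0(p,\delta)$, and constants may also depend on $\delta$. Proposition~\ref{prop:spec} then gives
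\begin{equation}\label{eq:equiv}
cL_N\le\rho\le2\Lambda\le CL_N,
\end{equation}
so Theorem~\ref{thm:upper}(a) is the upper bound in \eqref{eq:main}.

Two of the lower bounds use a single family of smooth labels. Let $y^{(s)}$ be the positive multiple of the first column of $\Sigma$ for which $y^\top\Sigma^{-1}y/N=s$.

\begin{lemma}\label{lem:ray}
Let $y=y^{(s)}$ with $0<s\le1$. Then $b=s\dot\Sigma_{11}/\Sigma_{11}$, so $|b|\le Cs$. For all $\chi\in\cG$ and $\tau\le1$,
\begin{equation}\label{eq:ray1}
G_\chi(\tau)\ge cs/\tau+D_\chi(\tau)-C .
\end{equation}
For the ordinary network,
\begin{equation}\label{eq:ray2}
c\sqrt{sL_N}-C\le\inf G_0\le C\sqrt{sL_N}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $\Sigma^{-1}y$ is a multiple of the first basis vector. This gives the formula for $b$, and also $y_1^2=\Sigma_{11}Ns$. Both $\Sigma_{11}$ and $\dot\Sigma_{11}$ are absolute constants. By Cauchy--Schwarz,
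\[
y^\top S_\tau^{-1}y\ge y_1^2/(S_\tau)_{11}\ge\Sigma_{11}Ns .
\]
Now \eqref{eq:ray1} follows because $\Sigma_{11}\zeta-\log\zeta\ge c\zeta-C$ for $\zeta>0$. Combining it with $D_0(\tau)\ge c\tau L_N$ gives the lower bound in \eqref{eq:ray2}. If $\Lambda s\le1$, the upper bound follows from $\inf G_0\le C\Lambda s$. Otherwise take $\tau=\sqrt{s/\Lambda}\le s$, where \eqref{eq:var1} gives $G_0(\tau)\le e^{q/2}s/\tau+2\Lambda\tau\le C\sqrt{\Lambda s}$.
\end{proof}

A natural attempt to improve the IIC is to keep more terms of the expansion. For the ordinary network, expand the expression in \eqref{eq:exactlim} in powers of $\tau$. Each coefficient is a constant plus a quadratic form in $y$. Keeping the terms up to $\tau^{M-1}$ and substituting $\tau=s$ therefore gives, for the labels $y^{(s)}$, the IIC plus a polynomial in $s$ of degree at most $M$. Part (c) below shows that no such correction enlarges the range \eqref{eq:range}.

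\begin{theorem}[\textsc{Lower Bounds for the Ordinary Network}]\label{thm:plain}
For the tanh network on well-separated inputs:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cE_0-\IIC\ge csL_N$ for every $y\neq0$ with $sL_N\le c$.
\item For every $t>0$, there is a $y$ with $s\le t$ and $\cE_0-\IIC\ge ctL_N$.
\item For every $t\in(0,1]$, every $M\ge1$ and every polynomial $P$ of degree at most $M$,
\[
\sup_{0<s\le t}\big|\cE_0(y^{(s)})-\IIC(y^{(s)})-P(s)\big|\ge cM^{-2}\sqrt{tL_N}-C .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper}(b) combined with \eqref{eq:equiv}.

For (b), let $C_0$ be a large constant. If $tL_N\le C_0$, apply (a) with $s=\min\{t,c/L_N\}$, which is at least a constant multiple of $t$. If $tL_N>C_0$, take $m=\lfloor cN^{1/p}\rfloor$ with $c$ small enough that $W_m\ne\{0\}$. Choose $y=\Sigma\xi$ with $\xi\in W_m$, scaled so that $s=t$. Proposition~\ref{prop:spec}(b) gives $b\ge ctL_N$. For $\tau\le1/\Lambda$, \eqref{eq:var1} gives
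\[
G_0(\tau)\ge e^{-2}s/\tau-\log(s/\tau)-C\ge-C .
\]
For $\tau>1/\Lambda$, dropping the first term of $G_0$ gives $G_0(\tau)\ge-\log(\Lambda s)-C$. By \eqref{eq:gap}, the error is at least $ctL_N-\log(tL_N)-C$, which proves (b) if $C_0$ is large.

For (c), let $\Gamma(s)=\inf G_0$ for the labels $y^{(s)}$. Since $b$ is linear in $s$, it can be absorbed into $P$, and we must bound $\varepsilon=\sup_{(0,t]}|\Gamma-P|$ from below. Put $\ell=\sqrt{tL_N}$. We may assume that $\ell\ge1$ and $\varepsilon\le\ell$. Then \eqref{eq:ray2} gives $|P|\le C_1\ell$ on $[0,t]$, and Markov's inequality for polynomials gives $|P'|\le2M^2C_1\ell/t$ there. Since $|\Gamma(s)|\le C\Lambda s$, we have $|P(0)|\le\varepsilon$. For $0<\vartheta\le1$, \eqref{eq:ray2} now yields
\[
c_1\sqrt\vartheta\,\ell-C\le \Gamma(\vartheta t)\le2\varepsilon+2M^2C_1\vartheta\ell ,
\]
where we may take $c_1\le C_1$. Choosing $\sqrt\vartheta=c_1/(4C_1M^2)$ proves (c).
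\end{proof}

To treat all local criteria, we construct two networks that no such criterion can tell apart. Fix $\chi_1\in\cG$ with $\chi_1(z)=0$ for $|z|\le1$ and $\chi_1(z)=1$ for $|z|\ge3$. For $0<\epsilon\le1$, the function $\chi_\epsilon(z)=\epsilon^2\chi_1(z/\epsilon)$ also lies in $\cG$.

\begin{theorem}[\textsc{Optimality among Local Criteria}]\label{thm:local}
Let the inputs be well separated and let $t\in(0,1]$. There are labels $y$ with $s\le t$ and a gain $\chi\in\cG$ such that, for almost every initialization and every local criterion $\mathcal C$,
\[
\liminf_{w\to\infty}\ \max\big\{|\mathcal C^w_0-\cE^w_0|,\ |\mathcal C^w_\chi-\cE^w_\chi|\big\}\ \ge\ c\,tL_N .
\]
Here $\mathcal C^w_0$ and $\mathcal C^w_\chi$ are the values of $\mathcal C$ on the two networks. If $tL_N\ge C$, one can take $\chi=\chi_1$, which does not depend on $N$ or $t$.
\end{theorem}

\begin{proof}
The two networks agree whenever $\max_j|z_j|$ is small. For large $w$, both interpolators have zero gain parameters by Proposition~\ref{prop:iic}. Each therefore interpolates in the other network, and by uniqueness they coincide. So $\mathcal C^w_0=\mathcal C^w_\chi$. By Proposition~\ref{prop:exact} and \eqref{eq:gap}, it suffices to find $y$ and $\chi$ with
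\begin{equation}\label{eq:goal}
\inf G_\chi-\inf G_0\ge ctL_N .
\end{equation}
We use $y=y^{(s)}$. Let $C_0$ be a large constant.

Suppose first that $tL_N\ge C_0$. Take $s=t$ and $\chi=\chi_1$. The event $\{\sqrt\tau|Z|\ge3\}$ has probability at least $ce^{-9/\tau}$. On this event, $1+T_\tau\in[2,4]$, and comparing Gaussian densities gives $\Sigma_{1+T_\tau}\succeq2^{-q/2}\Sigma_2$. Hence $S_\tau\succeq ce^{-9/\tau}\Sigma_2$, and by Proposition~\ref{prop:spec}(c),
\[
D_\chi(\tau)\ge D_0(1)-9/\tau-C\ge c_1L_N-9/\tau-C .
\]
If $9/\tau\le c_1L_N/2$, then $D_\chi(\tau)\ge c_1tL_N/2-C$. Otherwise $s/\tau\ge c_1tL_N/18$, while $D_\chi(\tau)\ge-3q/2$. In both cases, \eqref{eq:ray1} gives $G_\chi(\tau)\ge ctL_N-C$. On the other hand, $\inf G_0\le C\sqrt{tL_N}$ by \eqref{eq:ray2}. This proves \eqref{eq:goal} if $C_0$ is large.

Now suppose that $tL_N<C_0$. Take $s=\min\{t,c_0/L_N\}$ for a small constant $c_0$, and $\chi=\chi_{\sqrt s}$. As in the proof of Theorem~\ref{thm:upper}, both infima can be restricted to $\tau\in[s/2,2s]$. There,
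\[
\E T_\tau-\tau\ge\E\chi(\sqrt\tau Z)\ge s\,\PP(|Z|\ge3\sqrt2)\ge c\tau .
\]
Also $\rho\tau-b\ge csL_N$ for large $N$, by \eqref{eq:equiv} and Lemma~\ref{lem:ray}. Subtracting the two instances of \eqref{eq:Gexp} gives
\[
G_\chi(\tau)-G_0(\tau)\ge csL_N-Cs^2L_N^2 .
\]
This proves \eqref{eq:goal} for small $c_0$, because $s$ is at least a constant multiple of $t$.
\end{proof}

\subsection{Shuffled Labels}

We return to the ordinary network and let $N\to\infty$. Suppose that the empirical distribution of the inputs converges to the uniform distribution on $\mathbb S^p$, and that $\eta\ge N^{-A}$ for a fixed $A$ and all large $N$. Independent uniform inputs satisfy both conditions almost surely, with $A=4/p$, by the Borel--Cantelli lemma. The target is any nonzero function of the form
\[
f_*(x)=\E[h_*(U)\tanh(U\cdot x)],\qquad \E h_*(U)^2<\infty .
\]
Let $y=(f_*(x_i))_{i\le N}$, and let $\tilde y$ be a uniformly random permutation of $y$. Constants may now depend on $A$ and $h_*$ as well.

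\begin{theorem}[\textsc{The IIC Prefers Shuffled Labels}]\label{thm:shuffle}
Fix $0<a<2/(3p)$. With probability tending to one,
\[
\IIC(\tilde y)\le-\exp(N^a),\qquad
\cE_0(\tilde y)\ge\exp(N^a),\qquad
|\IIC(y)|+|\cE_0(y)|\le N^C .
\]
Let $\cE^\infty_0$ be defined by \eqref{eq:exactlim} with $S_\tau=\Sigma_{1+\tau}$ and the infimum taken over all $\tau>0$. If the inputs are also well separated, then $\cE_0^\infty(\tilde y)\ge\cE_0^\infty(y)+cL_N$ with probability tending to one.
\end{theorem}

\begin{proof}
The function $f_*$ is odd, continuous and nonzero, so the empirical variance $\varsigma^2$ of the labels has a positive limit. Write $\tilde s$ and $\tilde b$ for the quantities \eqref{eq:four} computed from $\tilde y$.

\emph{The true labels.} We have $Ns=\E[h_*(U)\,\phi(U)^\top\Sigma^{-1}y]$, so Cauchy--Schwarz gives $Ns\le\E h_*(U)^2$. Also $Ns\ge\|y\|^2/N\ge\varsigma^2$. Thus $s\asymp1/N$. Since $-\Lambda\le\frac1N\log\det\Sigma\le0$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:spec}(a) give $|\IIC(y)|+|\cE_0(y)|\le C\Lambda\le N^C$.

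\emph{The cost of fitting the shuffled labels.} Let $m=\lceil N^{a'}\rceil$, where $3a/2<a'<1/p$. The space $W_m^\perp$ contains the constant vectors and has dimension $o(N)$. After subtracting the average label, $\tilde y$ has squared norm $N\varsigma^2$, mean zero, and covariance at most $2\varsigma^2I$. Its projection onto $W_m^\perp$ then has expected squared norm $o(N)$. So, with probability tending to one, the projection $\xi$ of $\tilde y$ onto $W_m$ satisfies $\|\xi\|^2\ge N\varsigma^2/2$. We work on this event. For each fixed $V$ and all large $N$, Cauchy--Schwarz and Proposition~\ref{prop:spec}(b) give
\begin{equation}\label{eq:hard}
\frac{\tilde y^\top\Sigma_v^{-1}\tilde y}N\ge\frac{\|\xi\|^4}{N\,\xi^\top\Sigma_v\xi}\ge2\exp(N^a)\qquad(1\le v\le V).
\end{equation}
In particular, $\tilde s\ge2\exp(N^a)$. Using \eqref{eq:hard} with $V=2$ in \eqref{eq:exactlim} gives
\[
\cE_0(\tilde y)\ge\inf_{\tau\le1}\{2\exp(N^a)/\tau+\log\tau\}-C\Lambda\ge\exp(N^a).
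\]

\emph{The curvature term.} Let $\lambda=\Sigma^{-1}\tilde y$ and $\tilde f(x)=\E[(\lambda\cdot\phi(U))\tanh(U\cdot x)]$. This function takes the bounded values $\tilde y_i$ at the inputs. By Cauchy--Schwarz, its Lipschitz constant is at most $(N\tilde s)^{1/2}$. The inputs become dense and $N\tilde s\to\infty$, so $\sup\tilde f^2=o(N\tilde s)$. In the notation of \eqref{eq:harm},
\[
N\tilde s=\sum_k\kappa_kA_k(\lambda),\qquad
N\tilde b=\sum_k\dot\kappa_kA_k(\lambda),\qquad
\int_{\mathbb S^p}\tilde f^2=\sum_k\kappa_k^2A_k(\lambda),
\]
where the sums run over odd $k$, the sphere has total measure one, and $\kappa_k>0$ does not depend on $N$. The third identity shows that $\kappa_kA_k(\lambda)=o(N\tilde s)$ for each fixed $k$. By Lemma~\ref{lem:kappa}(b), $\dot\kappa_k\ge3\kappa_k$ for all but finitely many odd $k$. Hence $\tilde b\ge2\tilde s$ for large $N$, and
\[
\IIC(\tilde y)\le\log\tilde s-2\tilde s\le-\tilde s\le-\exp(N^a).
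\]

\emph{All temperatures.} For well-separated inputs, Theorem~\ref{thm:upper} and Proposition~\ref{prop:spec}(c) give $\cE_0^\infty(y)\le\cE_0(y)\le-c_1L_N$. Fix $V\geq1$ and consider the expression in \eqref{eq:exactlim} for $\tilde y$. For $\tau\le V$, it is positive when $N$ is large, by \eqref{eq:hard} and Proposition~\ref{prop:spec}(a). For $\tau>V$, Proposition~\ref{prop:spec}(a) bounds it below by $-CV^{-1/3}L_N-C\log(VN)$. Choosing $V$ with $CV^{-1/3}\le c_1/2$ completes the proof.
\end{proof}

Permuting the labels is equivalent to permuting the inputs, so Theorem~\ref{thm:shuffle} is also a statement about model selection for fixed labels. Given one network that receives the true inputs and one that receives them in random order, the IIC selects the second and the marginal likelihood selects the first.

\section{Discussion}\label{sec:disc}

\subsection{Interpreting the Curvature Term}

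That wide networks train like linear models is well known \cite{ntk,lazy}, and Liu, Zhu and Belkin \cite{liu} traced this to the vanishing operator norm of the Hessian. The first half of the proof of Proposition~\ref{prop:iic} follows their argument. Jacot, Gabriel and Hongler \cite{jacothess} showed that the trace and Frobenius norm of the second-derivative part of the loss Hessian nevertheless stay of order one. A log-determinant is sensitive to both. Here its limit has a simple meaning:
\[
\text{curvature term}=-b=\frac{\partial}{\partial v}\,\frac{y^\top\Sigma_v^{-1}y}N\bigg|_{v=1}.
\]
The term rewards labels that would be cheaper to fit with larger hidden weights. It is quadratic in $y$, while the regularization term is logarithmic, so it eventually dominates whenever it is nonzero.

The exponent in \eqref{eq:main} has the same origin. A tanh neuron with weight norm $r$ puts energy $e^{-\Theta(k/r)}$ on spherical harmonics of degree $k$, and such neurons have probability $e^{-\Theta(r^2)}$. Degree $k$ is therefore carried by neurons with $r^2\asymp k^{2/3}$, and $N$ points require degrees $k\asymp N^{1/p}$. Raising the variance by $\tau$ multiplies the probability of those neurons by $\exp\Theta(\tau N^{2/(3p)})$.

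\begin{example*}[\textsc{One Observation}]
When $N=1$, we have $b=\rho s$. By Theorem~\ref{thm:upper}(b), the first omitted term cancels the curvature term exactly. Deleting the curvature term reduces the error from order $s$ to $\mathcal O(s^2)$.
\end{example*}

For general $N$, the same cancellation holds on average: if $y\sim\mathcal N(0,t\Sigma)$, then $\E b=t\rho=\rho\,\E s$. The criterion without its curvature term also satisfies Theorem~\ref{thm:upper}(a). It passes the test in Theorem~\ref{thm:shuffle}, since it depends on the labels only through $\log s$.

\subsection{Related Work and Scope}

The Gaussian limit behind Proposition~\ref{prop:exact} goes back to Neal \cite{neal}; see \cite{hron} for convergence of posteriors. We needed convergence of the density at zero noise, uniformly in the prior temperature. Hanin and Zlokapa \cite{hanin} computed zero-noise marginal likelihoods exactly for deep linear networks. Shortcomings of Laplace estimates of the marginal likelihood in deep learning are documented in \cite{lotfi,antoran}. Theorem~\ref{thm:local} gives a sharp rate for all local methods at once, using the two-point argument familiar from minimax theory.

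For the true labels of Theorem~\ref{thm:shuffle} on well-separated inputs, $R(\theta^\star)$ is bounded, and Theorems~\ref{thm:upper} and \ref{thm:plain}(a) give
\[
\cE_0-\IIC\asymp N^{2/(3p)-1}.
\]
The IIC is therefore accurate for these targets. However, the remainder $\mathcal O(N^{-2})$ that \cite{pac} obtains from bounded $R(\theta^\star)$ does not carry over to these networks. That paper assumes that $DF$ has full rank everywhere, which is not the case here.

Our results take $w\to\infty$ before $N\to\infty$, and we do not estimate the width at which the limits become accurate. They concern two layers, with output weights initialized at zero. The matching rates require well-separated inputs, although Theorem~\ref{thm:upper} and the first part of Theorem~\ref{thm:shuffle} do not. The gains in Theorem~\ref{thm:local} are smooth but not analytic. This is unavoidable in a bound for all local criteria, because an analytic model is determined by its restriction to any open set. For the ordinary network, Theorem~\ref{thm:plain}(c) rules out polynomial corrections only; formula \eqref{eq:exactlim} itself is exact at infinite width.

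\appendix

\section{The Tanh Kernel on the Sphere}\label{app:tanh}

We use the harmonic decomposition of network kernels, as in \cite{bach}. The following standard facts can be found in \cite[Chapter 2]{atkinson}. Let $\nu$ be the law of one coordinate of a uniform point on $\mathbb S^p$, and let $P_k$ be its orthogonal polynomials, normalized by $P_k(1)=1$. They have real zeros and the parity of $k$. Moreover, $|P_k|\le1$ on $[-1,1]$ and $\int P_k^2\,\dd\nu=1/n_k$, where $n_k\le C(k+1)^{p-1}$ is the dimension of the space of spherical harmonics of degree $k$. If $(Y_{k,l})_l$ is an orthonormal basis of that space, the addition formula gives
\[
A_k(\xi):=n_k\sum_{i,j}\xi_i\xi_jP_k(x_i\cdot x_j)=\sum_l\Big(\sum_i\xi_iY_{k,l}(x_i)\Big)^2\ge0 .
\]
Let $\hat\sigma_k(r)=\int\tanh(rt)P_k(t)\,\dd\nu(t)$, which vanishes for even $k$. By the Funk--Hecke formula, the mean of $(\xi\cdot\phi)^2$ over the sphere of radius $r$ is $\sum_k\hat\sigma_k(r)^2A_k(\xi)$. Hence
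\begin{equation}\label{eq:harm}
\xi^\top\Sigma_v\xi=\sum_{k\text{ odd}}\kappa_k(v)A_k(\xi),
\qquad
\xi^\top\dot\Sigma\xi=\sum_{k\text{ odd}}\dot\kappa_kA_k(\xi),
\end{equation}
where
\[
\kappa_k(v)=\E\,\hat\sigma_k(\sqrt v\|U\|)^2,\qquad \kappa_k=\kappa_k(1),\qquad
\dot\kappa_k=\tfrac12\E\big[(\|U\|^2-q)\,\hat\sigma_k(\|U\|)^2\big].
\]

\begin{lemma}\label{lem:coef}
Let $k\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $r_0\ge1$ and $0\le r\le r_0$, then $t\mapsto\tanh(rt)$ is within $5r_0e^{-k/(2r_0)}$ of a polynomial of degree less than $k$, uniformly on $[-1,1]$. In particular, $|\hat\sigma_k(r)|\le5r_0e^{-k/(2r_0)}$.
\item If $k$ is odd and $r\ge r_0\ge2\pi$, then $|\hat\sigma_k(r)|\ge r_0^{-2}n_k^{-1}e^{-2\pi k/r_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two classical results of Bernstein about the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$ (see \cite{trefethen}). A function that is analytic and bounded by one inside the ellipse is within $2\varrho^{1-k}/(\varrho-1)$ of a polynomial of degree less than $k$ on $[-1,1]$. A polynomial of degree $k$ that is bounded by one on $[-1,1]$ is bounded by $\varrho^k$ on the ellipse.

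For (a), take $\varrho=1+\pi/(4r_0)$. The ellipse lies in the strip $|\operatorname{Im}t|\le\pi/(4r_0)$, where $|\tanh(rt)|\le1$. The claim follows from $\log\varrho\ge1/(2r_0)$ and $2\varrho/(\varrho-1)\le5r_0$.

For (b), start from the partial fraction expansion
\[
\tanh(rt)=\frac2r\sum_{l\ge0}\frac t{t^2+\beta_l^2},\qquad\beta_l=\frac{\pi(l+\frac12)}r .
\]
The polynomial $(P_k(\zeta)-P_k(t))/(\zeta-t)$ has degree less than $k$ in $t$, so it is orthogonal to $P_k$. Taking $\zeta=i\beta$ and using parity, we obtain
\[
\int\frac{tP_k(t)}{t^2+\beta^2}\,\dd\nu(t)=\frac{i\beta}{P_k(i\beta)}\int\frac{P_k(t)^2}{t^2+\beta^2}\,\dd\nu(t).
\]
The ratio $P_k(i\beta)/(i\beta)$ is real and does not vanish for $\beta>0$. All poles therefore contribute to $\hat\sigma_k(r)$ with the same sign. Also $|P_k(i\beta)|\le(\beta+\sqrt{1+\beta^2})^k\le e^{k\beta}$. For $\beta\le1$, the integral on the left thus has absolute value at least $\beta e^{-k\beta}/(2n_k)$. At least $\lfloor r/r_0\rfloor\ge r/(2r_0)$ of the $\beta_l$ lie in $[\pi/r_0,2\pi/r_0]$, and keeping only these gives (b).
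\end{proof}

\begin{lemma}\label{lem:kappa}
The coefficients in \eqref{eq:harm} satisfy the following bounds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $K\ge250$ and $v\ge V\ge1$, then $\kappa_k(v)\ge c(VK)^{-C}\exp(-14V^{-1/3}K^{2/3})$ for all odd $k\le K$.
\item For all sufficiently large odd $k$, $\dot\kappa_k\ge ck^{2/3}\kappa_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $r_0=(VK)^{1/3}\ge2\pi$, so that $r_0^2/V=K/r_0=V^{-1/3}K^{2/3}$. The event $\{\sqrt v\|U\|\ge r_0\}$ has probability at least $ce^{-r_0^2/V}$. Apply Lemma~\ref{lem:coef}(b) on this event, and note that $4\pi+1<14$.

For (b), take $r_0=k^{1/3}/15$. By Lemma~\ref{lem:coef}(a), the event $\{\|U\|\le r_0\}$ contributes at most $k^{2/3}\exp(-15k^{2/3})$ to $\kappa_k$. By (a) with $V=1$ and $K=k$, this is at most $\kappa_k/2$ for large $k$. Hence $\dot\kappa_k\ge(r_0^2/4-q/2)\kappa_k$.
\end{proof}

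\begin{proof}[Proof of Proposition~\ref{prop:spec}]
For (a), we compare with a localized kernel, following the method of \cite{nsw}. Define a polynomial $Q$ of degree $K=qn$ by
\[
Q(\cos\vartheta)=\Big(\frac{\sin((n+\frac12)\vartheta)}{(2n+1)\sin(\vartheta/2)}\Big)^q .
\]
It satisfies $Q(1)=1$ and $|Q(\cos\vartheta)|\le\min\{1,(2/(n\vartheta))^q\}$ for $0<\vartheta\le\pi$. At most $C2^{lp}$ of the points $\pm x_j$ lie within distance $2^{l+1}\eta$ of $x_i$. Since $q=p+1$, summing over $l\ge0$ shows that the sum of $|Q(x_i\cdot x)|$ over the other $2N-1$ points $x$ is at most $C(n\eta)^{-q}$. Take $n=\lceil C/\eta\rceil$ so that this sum is at most $\frac12$ and $K\ge250$. The symmetric matrix with entries $Q(x_i\cdot x_j)-Q(-x_i\cdot x_j)$ is then at least $\frac12I$.

Expand $Q(t)-Q(-t)=\sum_{k\le K,\ k\text{ odd}}\hat Q_kn_kP_k(t)$, where $|\hat Q_k|\le2$. It follows that
\[
\sum_{k\le K,\ k\text{ odd}}A_k(\xi)\ge\tfrac14\|\xi\|^2 .
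\]
Now \eqref{eq:harm} and Lemma~\ref{lem:kappa}(a) give the bound on $\|\Sigma_v^{-1}\|$. The bound on $\Lambda$ follows because $N\le C\eta^{-p}$.

For (b), note that $A_k(\xi)=0$ for $k<m$. The first inequality then follows from \eqref{eq:harm} and Lemma~\ref{lem:kappa}(b). For the second, apply Lemma~\ref{lem:coef}(a) with $k=m$ and $r_0=m^{1/3}$. Since $\xi$ annihilates polynomials of degree less than $m$,
\[
\xi^\top\Sigma_v\xi\le N\|\xi\|^2\Big(25m^{2/3}e^{-m^{2/3}}+\PP\big(V\|U\|^2>m^{2/3}\big)\Big).
\]
The probability is at most $2^{q/2}e^{-m^{2/3}/(4V)}$.

For (c), take $m=\lfloor cN^{1/p}\rfloor$ with $c$ small enough that $\dim W_m\ge N/2$. We apply the Courant--Fischer theorem three times, using (b) on $W_m$. At least half the eigenvalues of $\Sigma^{-1}\dot\Sigma$ exceed $cL_N$, and the rest are at least $-q/2$. At least half the eigenvalues of $\Sigma$ are below $CNe^{-cL_N}$, and the rest are at most $N$. By \eqref{eq:var3}, at least half the eigenvalues of $\Sigma^{-1}\Sigma_{1+\tau}$ exceed $e^{c\tau L_N-q\tau/2}$, and the rest are at least $e^{-q\tau/2}$. These give the three claims for large $N$.
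\end{proof}

\section{Negative Moments of the Feature Determinant}\label{app:neg}

\begin{lemma}
If $\sigma=\tanh$ and $\Sigma$ is nonsingular, then Assumption~\ref{ass:neg} holds.
\end{lemma}

\begin{proof}
For $\mathbf u=(u_1,\dots,u_N)\in\R^{Nq}$, put
\[
\Delta(\mathbf u)=\det[\phi(u_1),\dots,\phi(u_N)],\qquad
\Psi(\mathbf u)=\Delta(\mathbf u)\prod_{i,j}\cosh(u_j\cdot x_i).
\]
Since $\E\Delta(U_1,\dots,U_N)^2=N!\det\Sigma>0$, the function $\Psi$ is not identically zero. It is a finite linear combination of real exponentials $e^{\omega\cdot\mathbf u}$. Let $\mathcal V$ be their span, with the Euclidean norm on coefficients. We claim that, for some $\alpha>0$,
\begin{equation}\label{eq:unif}
\sup_{\psi\in\mathcal V,\ \|\psi\|=1}\ \int_{[0,1]^{Nq}}|\psi|^{-\alpha}<\infty .
\end{equation}
The map $(\psi,\mathbf u)\mapsto\psi(\mathbf u)$ is analytic. Near any point with $\psi\ne0$, rotate the coordinates of $\mathbf u$ and apply the Weierstrass preparation theorem. This writes the map as a nonvanishing factor times a monic polynomial, of some degree $n$, in one coordinate of $\mathbf u$. By H\"older's inequality applied to the linear factors, the integral of its absolute value to the power $-\alpha$ over a bounded interval is bounded independently of the roots when $\alpha n<1$. Compactness now gives \eqref{eq:unif}.

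The translate of $\Psi$ by $\mathbf k\in\mathbb Z^{Nq}$ lies in $\mathcal V$ and has norm at least $ce^{-C\|\mathbf k\|}$, with constants depending on the inputs. Also $|\Delta(\mathbf u)|\ge e^{-C\|\mathbf u\|}|\Psi(\mathbf u)|$. By \eqref{eq:unif}, the integral of $|\Delta|^{-\alpha}$ over $\mathbf k+[0,1]^{Nq}$ is at most $Ce^{C\|\mathbf k\|}$. These bounds are summable against any Gaussian density.
\end{proof}

\end{document}
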